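\documentclass[10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bz}{\bm{z}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title[A simpler analysis of the accept-reject sampler]{A Simpler Analysis of the Accept-Reject Sampler\\ for Discrete Determinantal Point Processes}
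\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small\textbf{Abstract.}
A projection Determinantal Point Process (DPP) of size $m$ on $n$ items can be sampled exactly by accept-reject, in expected time $\O(nm+m^3\log m)$. Barthelm\'e, Tremblay and Amblard proved that $2m\log m+3m\log\frac1\delta$ proposals suffice, with probability greater than $1-\delta$. We obtain their whole theorem from one observation: the set of accepted items evolves in the same way as the set of items seen by someone who draws uniformly, with replacement, from a hidden realisation of the DPP. Checking this takes one ratio of determinants. Exactness is then immediate, and the runtime follows from a union bound. As a by-product, the bound on the number of proposals improves to $\lceil m\log\frac m\delta\rceil$.}

\bigskip

Determinantal Point Processes are a popular way of selecting diverse subsets of a dataset, and the standard methods for sampling them reduce to the case of a projection kernel~\cite{HKPV}. For a kernel of rank $m$ on a ground set of size $n$, there is an attractive sampler~\cite{DCMW,BTA}: propose items i.i.d.\ according to their leverage scores, and accept each with a probability given by its Gram-Schmidt residual. The main theorem of Barthelm\'e, Tremblay and Amblard~\cite[Thm.~2.1]{BTA} makes three claims about it:
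\begin{enumerate}
\item \emph{(exactness)} the output has the law of the DPP;
\item \emph{(expected cost)} the first sample costs $\O(nm+m^3\log m)$, and each later one $\O(m^3\log m)$;
\item \emph{(tail bound)} for $\delta\in(0,\frac12)$, the number of proposals is at most $2m\log m+3m\log\frac1\delta$ with probability greater than $1-\delta$.
\end{enumerate}

The existing proofs follow the algorithm from one \emph{acceptance} to the next. They identify the law of the accepted item, then that of the waiting time, and finally study a sum of waiting times. In this note we follow it from one \emph{proposal} to the next. On that time scale the algorithm is a coupon collector whose $m$ coupons are the points of a DPP sample, and all three claims can be read off at once.

\emph{Organisation of the paper.} Section~\ref{sec:background} recalls two textbook facts and reviews earlier proofs. Section~\ref{sec:ar} contains the algorithm and the proof of the theorem. Section~\ref{sec:discussion} draws the consequences for thinning i.i.d.\ samples.

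\section{Background and notation}
\label{sec:background}

\subsection{Projection DPPs}

Let $\Omega=\{1,\ldots,n\}$, let $\bQ\in\R^{n\times m}$ satisfy $\bQ^\top\bQ=\bI$, with $m\geq1$, and set $\bK=\bQ\bQ^\top$. We write $\bq_x\in\R^m$ for row $x$ of $\bQ$, viewed as a column vector. For $A\subseteq\Omega$, the principal submatrix $\bK_A$ is the Gram matrix of $(\bq_a)_{a\in A}$, and $\det\bK_\emptyset=1$.

\begin{definition}[Projection DPP]
A random subset $\Z$ of $\Omega$ has law $DPP(\bK)$ if
\begin{equation}
\label{eq:dpp}
p(A\subseteq\Z)=\det\bK_A\qquad\text{for every }A\subseteq\Omega .
\end{equation}
\end{definition}

The first fact we need is that this process exists and has exactly $m$ points (see, \textit{e.g.},~\cite{Lyons}). The other proofs rely on it too, and we recall the usual argument. For $\bW=\mathrm{diag}(w_1,\ldots,w_n)$, the Cauchy-Binet formula and $\det(\bI+\bQ^\top\bW\bQ)=\det(\bI+\bW\bK)$ give
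\[
\sum_{|B|=m}(\det\bQ_{B,:})^2\prod_{i\in B}(1+w_i)=\det(\bI+\bW\bK)=\sum_{A\subseteq\Omega}\det\bK_A\prod_{i\in A}w_i .
\]
Comparing coefficients shows that $p(\Z=B)=(\det\bQ_{B,:})^2$ is a probability distribution on sets of size $m$ that satisfies Eq.~\eqref{eq:dpp}. It is the only law satisfying Eq.~\eqref{eq:dpp}, by inclusion-exclusion.

The second fact is the ``base times height'' formula. Let $\bP_A$ project orthogonally onto $\{\bq_a:a\in A\}^\perp$. Then
\begin{equation}
\label{eq:gram}
\det\bK_{A\cup\{x\}}=\det\bK_A\cdot\norm{\bP_A\bq_x}^2\qquad\text{for }x\notin A .
\end{equation}
Indeed, replacing $\bq_x$ with $\bP_A\bq_x$ preserves the Gram determinant and makes the Gram matrix block-diagonal.

Costs count exact arithmetic operations and uniform random draws. Logarithms are natural, and $\log m$ inside $\O(\cdot)$ is read as $1$ when $m=1$. The algorithm uses Walker's alias method~\cite{Walker}, which draws from a given distribution on $\Omega$ in time $\O(1)$ after a set-up in time $\O(n)$~\cite[Ch.~III.4]{Devroye}.

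\subsection{State-of-the-art}

Sequential sampling of projection DPPs is due to Hough, Krishnapur, Peres and Vir\'ag~\cite{HKPV}, and Lavancier, M\o ller and Rubak~\cite{LMR} implement it by rejection in continuous spaces. The discrete accept-reject sampler first appears in the work of Derezi\'nski, Clarkson, Mahoney and Warmuth~\cite{DCMW}, who also allow approximate leverage scores. They prove exactness by normalising each conditional law with a trace computation and multiplying the results. Their bound on the number of proposals is $\O(m\log m\log\frac1\delta)$, which is weaker than claim~(3).

The proof in~\cite{BTA} derives the chain rule for a randomly ordered DPP and applies rejection sampling to each conditional law. The number of proposals is then a sum of independent geometric variables. Its tail is bounded with an inequality of Janson~\cite{Janson}, which is inverted using a tangent-line bound and an estimate of the digamma function. Recent papers that use or discuss the sampler~\cite{Epperly,KO} refer to these two analyses.

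The closest idea to ours is also in~\cite{BTA}. For a lower bound, its Section~4 notes that the same geometric variables occur in the coupon collector's problem, which the algorithm reproduces in the special case of stratified sampling. One could use that remark to replace Janson's inequality with the classical union bound for coupons~\cite[Sec.~3.6]{MR}. The resulting proof would still need the chain rule, the correctness of rejection sampling, the acceptance rate at each stage, and the decomposition of both processes into independent geometric variables. Lemma~\ref{lem:main} below replaces all of these steps.

Finally, sampling by simulating observations of a hidden sample is a known principle, described in general by Montanari~\cite{Montanari}. The derivation of the chain rule in~\cite[Sec.~2.1]{BTA} is an instance, in which the points are revealed \emph{without} replacement. Our contribution is to reveal them \emph{with} replacement, so that repeated points account exactly for the rejections. To our knowledge, the sampler has not been analysed in this way before.

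\section{Sampling via accept-reject}
\label{sec:ar}

\subsection{The algorithm}

Alg.~\ref{alg:ar} is Alg.~2 of~\cite{BTA}, with its two nested loops written as one. The leverage scores $\pi(x)=\norm{\bq_x}^2$ sum to $\mathrm{tr}(\bQ^\top\bQ)=m$, so $\pi/m$ is a probability distribution.

\begin{algorithm}[ht]
\caption{Accept-reject sampler for $DPP(\bQ\bQ^\top)$}
\label{alg:ar}
Compute $\pi(x)=\norm{\bq_x}^2$ for all $x$, and an alias table for $\pi/m$\;
Set $\X\gets\emptyset$ and $\bS\gets[\,]$\;
\While{$|\X|<m$}{
  Propose $x$ with probability $\pi(x)/m$\;
  $r\gets 1-\norm{\bS^\top\bq_x}^2/\pi(x)$\;
  \If{$\mathrm{rand}()<r$}{
    Add $x$ to $\X$\;
    Append the column $\bz/\norm{\bz}$ to $\bS$, where $\bz=\bq_x-\bS\bS^\top\bq_x$\;
  }
}
\Return $\X$\;
\end{algorithm}

Let $R$ be the total number of proposals and $\X_k$ the set $\X$ after $k$ proposals, with $\X_k=\X_R$ for $k\geq R$. When $\X_k=A$, the columns of $\bS$ are an orthonormal basis of $\mathrm{span}\{\bq_a:a\in A\}$, so $r=\norm{\bP_A\bq_x}^2/\pi(x)$. Multiply this by the proposal probability $\pi(x)/m$. Whatever the past, the next step is
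\begin{equation}
\label{eq:step}
A\longrightarrow A\cup\{x\}\quad\text{with probability }\frac{\norm{\bP_A\bq_x}^2}{m},\quad\text{for each }x\notin A,
\end{equation}
and otherwise the set stays at $A$. This also holds after termination, since $\bS$ then has $m$ orthonormal columns and $\bP_A=\bm{0}$.

\subsection{Collecting the points of a hidden sample}

Consider now a different experiment. Draw $\Z\sim DPP(\bK)$. Given $\Z$, draw $y_1,y_2,\ldots$ independently and uniformly from its $m$ points. Let $\Y_k=\{y_1,\ldots,y_k\}$ be the set of points seen in the first $k$ draws.

\begin{lemma}
\label{lem:main}
The sequences $(\X_k)_{k\geq0}$ and $(\Y_k)_{k\geq0}$ have the same law.
\end{lemma}

\begin{proof}
Let $a_1,\ldots,a_k\in\Omega$, with repetitions allowed, and let $A=\{a_1,\ldots,a_k\}$. Given $\Z$, this sequence is drawn with probability $m^{-k}$ if $A\subseteq\Z$, and $0$ otherwise. By Eq.~\eqref{eq:dpp},
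\[
p(y_1=a_1,\ldots,y_k=a_k)=m^{-k}\det\bK_A .
\]
When this is positive, Eq.~\eqref{eq:gram} gives, for each $x\notin A$,
\[
p(y_{k+1}=x\mid y_1=a_1,\ldots,y_k=a_k)=\frac{\det\bK_{A\cup\{x\}}}{m\det\bK_A}=\frac{\norm{\bP_A\bq_x}^2}{m}.
\]
In the remaining case $y_{k+1}\in A$, the set stays at $A$. Thus both sequences start from $\emptyset$ and, whatever their past, move according to Eq.~\eqref{eq:step}.
\end{proof}

\subsection{Exactness and runtime}

We can now prove~\cite[Thm.~2.1]{BTA}, with a sharper tail bound.

\begin{theorem}
\label{thm:main}
Alg.~\ref{alg:ar} terminates almost surely and returns a sample from $DPP(\bQ\bQ^\top)$. Its expected runtime is $\O(nm+m^3\log m)$, and each further independent sample takes expected time $\O(m^3\log m)$. For every $\delta\in(0,1)$, with probability greater than $1-\delta$,
\[
R\leq\Big\lceil m\log\frac m\delta\Big\rceil .
\]
For $\delta\in(0,\frac12)$, the right-hand side is less than $2m\log m+3m\log\frac1\delta$.
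\end{theorem}

\begin{proof}
\emph{Exactness.} Given $\Z$, each of its $m$ points is missed by the first $k$ draws with probability $(1-\frac1m)^k$. By Lemma~\ref{lem:main} and a union bound,
\begin{equation}
\label{eq:tail}
p(R>k)=p(|\X_k|<m)=p(\Y_k\neq\Z)\leq m\Big(1-\frac1m\Big)^k .
\end{equation}
This tends to $0$. Hence the algorithm terminates almost surely, and its output $\bigcup_k\X_k$ has the law of $\bigcup_k\Y_k$, which is almost surely $\Z$.

\emph{Tail bound.} Since $1-\frac1m<e^{-1/m}$, the right-hand side of Eq.~\eqref{eq:tail} is less than $\delta$ for $k=\lceil m\log\frac m\delta\rceil$. If $\delta<\frac12$, then $2m\log\frac1\delta>2\log2>1$, so
\[
k<m\log m+m\log\frac1\delta+1<2m\log m+3m\log\frac1\delta .
\]

\emph{Expected cost.} With $k_0=\lceil m\log m\rceil$, Eq.~\eqref{eq:tail} gives
\[
\E(R)=\sum_{k\geq0}p(R>k)\leq k_0+m^2\Big(1-\frac1m\Big)^{k_0}\leq k_0+m .
\]
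Each pass through the loop costs $\O(m^2)$, because $\bS$ has $m$ rows and at most $m$ columns. The loop therefore has expected cost $\O(m^3\log m)$. The first line of the algorithm costs $\O(nm)$, and its results are reused for all later samples.
\end{proof}

\section{Discussion and perspectives}
\label{sec:discussion}

Barthelm\'e, Tremblay and Amblard deduce from their theorem that a DPP sample can be extracted from $\O(m\log m)$ i.i.d.\ points, and they show that this order is optimal. Lemma~\ref{lem:main} makes both statements exact.

\begin{definition}
A \emph{thinning algorithm} receives $\ell$ i.i.d.\ draws from $\pi/m$, and either fails or returns a subset of them. Conditionally on success, this subset must have law $DPP(\bK)$.
\end{definition}

Let $c(m,\ell)$ be the probability that $\ell$ independent uniform draws from $\{1,\ldots,m\}$ take all $m$ values.

\begin{corollary}
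\label{cor:thin}
Every projection DPP of size $m$ has a thinning algorithm that succeeds with probability $c(m,\ell)$. For $\delta\in(0,1)$, this exceeds $1-\delta$ as soon as $\ell\geq m\log\frac m\delta$.
\end{corollary}

\begin{proof}
Use the $\ell$ draws as the proposals of Alg.~\ref{alg:ar}, and fail if they run out. For $|B|=m$, Lemma~\ref{lem:main} shows that the algorithm succeeds and returns $B$ with probability
\[
p(\X_\ell=B)=p(\Y_\ell=B)=p(\Z=B)\,c(m,\ell).
\]
Summing over $B$ gives $p(R\leq\ell)=c(m,\ell)$, and dividing gives the required conditional law. The last claim follows from Theorem~\ref{thm:main}.
\end{proof}

The stratified example of~\cite[Sec.~4]{BTA} shows that nothing better is possible in general.

\begin{proposition}
For every $m$, there is a projection DPP of size $m$ for which no thinning algorithm succeeds with probability greater than $c(m,\ell)$, for any $\ell$.
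\end{proposition}

\begin{proof}
Split $\Omega$ into $m$ classes of equal size, and let the columns of $\bQ$ be their normalised indicators. Rows in the same class are equal, so the DPP has one point in each class. A thinning algorithm can thus succeed only if the $\ell$ draws meet every class. Since $\pi/m$ is uniform, this has probability $c(m,\ell)$.
\end{proof}

The proof of Lemma~\ref{lem:main} uses determinants only to evaluate $p(x\in\Z\mid A\subseteq\Z)$. Let $\Z$ be any random set of size $m$ for which this conditional probability, whenever it is defined and $x\notin A$, is at most $p(x\in\Z)$. Propose $x$ with probability $p(x\in\Z)/m$, and accept a new item with probability $p(x\in\Z\mid A\subseteq\Z)/p(x\in\Z)$. The same computation gives exactness, Eq.~\eqref{eq:tail} and Corollary~\ref{cor:thin} for this sampler. The role of the determinantal structure is to guarantee that inequality and to make the acceptance ratio cheap to compute.

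\end{document}
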